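# The Simplicity Bias of Deep Random Spiking Networks Follows an Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide random Spiking Neural Networks (SNNs) are noise stable on average. We determine how rare the exceptions are. We consider binary classifiers with $L\ge4$ layers of sign leaky integrate-and-fire neurons, Gaussian weights, static inputs, and width equal to the input dimension $n$. The depth, latency, leak $\beta\in(0,1]$ and threshold $\theta>0$ are fixed. For $(\log n)^C\le d\le n/C$, the probability that at least a given fraction of the Fourier spectrum lies above degree $d$ is
$$\exp\big(-\Theta(n\log^{(L-3)}d)\big),$$
where $\log^{(k)}$ is the $k$-fold iterated logarithm.

The same quantity limits what training can do. With high probability, all low-rank, finite-precision weight updates of squared norm at most $c\log^{(L-3)}d$ leave the network stable at noise rate $1/d$. An update of rank two per layer and squared norm at most $C\log^{(L-3)}d$ can make it almost maximally sensitive.

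## 1 Introduction

Simplicity bias is the tendency of networks with random weights to compute simple functions. It enters PAC-Bayes explanations of generalization through the logarithm of a prior probability [2]. It is therefore important to know how much prior mass complex functions receive on the exponential scale.

Araya, Datres and Kutyniok [1] introduced *spectral simplicity* for SNNs and established it for random networks by bounding their expected noise sensitivity. Through Markov's inequality, their bound gives a probability of instability that is polynomially small in the width. Training can easily select an event of that size. They observed stability after training in experiments, and left its theoretical treatment open.

We find the exponential order of this probability, and show that stability survives an entire class of training procedures. Both answers depend on depth through an iterated logarithm.

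**Contributions.** We work in the model of Section 2, at noise rate $1/d$ with $(\log n)^C\le d\le n/C$, and with $L\ge 4$ layers.

1. The prior probability of a spectrally complex classifier is $\exp(-\Theta(n\log^{(L-3)}d))$ (Corollary 3). Each additional layer costs one more logarithm.
2. Stability holds simultaneously over any prescribed family of $\exp(nd^c)$ updates whose hidden part has squared norm at most $c\log^{(L-3)}d$ (Theorem 1). The update may be selected after seeing the weights and the data.
3. This limit on the norm is optimal up to a constant factor, already for rank two (Theorem 2).

**Related Works.** The closest result is [1]. The noise sensitivity of random sign networks, including statements for typical weights, is studied in [4, 5]. The distance to a label change in random networks is studied in [3]. Large deviation principles for wide Gaussian networks [6] concern Lipschitz activations and a fixed input space. Here the activation is discontinuous and the event involves all $2^n$ inputs.

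Our lower bound switches off most neurons in order to embed a small circuit. This idea is used for narrow teachers in [7], and the circuit is a classical ladder of thresholds [17]. Our upper bound borrows distance-to-span arguments and incompressible vectors from random matrix theory [11], the separation of large and small weights from [12], and the use of Grothendieck–Pietsch factorization to discard bad points from [13].

**Notation.** We put $\log^{(0)}d=d$, $\log^{(k+1)}d=\log\log^{(k)}d$, and
$$\lambda_L(d)=\log^{(\max\{1,L-3\})}d.$$
The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Row $i$ of a matrix $A$ is $A_i$, the orthogonal projection onto $U$ is $\Pi_U$, and $\operatorname{sign}(0)=1$. Subscripts on $\mathbb P$ and $\mathbb E$ indicate averages over inputs. Constants $c,C>0$ may depend on $L,T,\beta,\theta$ and may change from line to line.

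## 2 The Discrete-Time LIF Model

We use the sign leaky integrate-and-fire (sLIF) neuron of [1]. It turns a current $z\in\mathbb R^T$ into a spike train $\mathcal S(z)=(s_1,\dots,s_T)\in\{-1,1\}^T$ by
$$u_t=\beta u_{t-1}+z_t-\tfrac\theta2(s_{t-1}+1),\qquad s_t=\operatorname{sign}(u_t-\theta),\qquad u_0=0,\ s_0=-1. \tag{1}$$
A scalar current is read as constant in time. Setting $V_t(z)=\sum_{k\le t}\beta^{t-k}z_k$, we have
$$s_t=\operatorname{sign}\Big(V_t(z)-\theta-\tfrac\theta2\sum_{k<t}\beta^{t-1-k}(s_k+1)\Big). \tag{2}$$
The train is thus determined by a fixed list of fewer than $2^T$ *tests* of the form $\operatorname{sign}(V_t(z)-b)$.

**Networks.** Let $s^{(0)}(x)=x\in\{-1,1\}^n$. For $1\le l\le L$, the matrix $s^{(l)}(x)$ is obtained by applying $\mathcal S$ to each row of $W^{(l)}s^{(l-1)}(x)$. The last layer has two neurons. We set $f_W(x)=1$ if the first spikes at least as often as the second, and $f_W(x)=-1$ otherwise.

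**Assumptions.** The hidden layers have width $n$, and all weights are independent $\mathcal N(0,1/n)$ variables. The parameters $L,T\in\mathbb N$, $\beta\in(0,1]$ and $\theta>0$ are fixed.

**Updates.** An update $\Delta=(\Delta^{(1)},\dots,\Delta^{(L)})$ produces the classifier $f_{W+\Delta}$. We write $\|\Delta\|_F^2=\sum_{l\le L}\|\Delta^{(l)}\|_F^2$, and $\|\Delta\|_{\rm hid}^2$ for the same sum over $l<L$. A *codebook* is a finite set of updates chosen independently of the hidden weights. It may depend on $W^{(L)}$.

## 3 Noise Sensitivity of Boolean Functions

Let $x$ be uniform on $\{-1,1\}^n$, and obtain $y$ by flipping each bit independently with probability $1/d$. For a Boolean function $f$, set
$$\mathbf{NS}_{1/d}(f)=\mathbb P_{x,y}[f(x)\ne f(y)],\qquad \mathbf W^{>d}(f)=\sum_{|S|>d}\hat f(S)^2.$$
For $d\ge4$, the identity $1-2\,\mathbf{NS}_{1/d}(f)=\sum_S(1-2/d)^{|S|}\hat f(S)^2$ gives
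$$\mathbf W^{>d}(f)\le3\,\mathbf{NS}_{1/d}(f),\qquad 1-\mathbf W^{>d}(f)\le 32\big(\tfrac12-\mathbf{NS}_{1/d}(f)\big); \tag{3}$$
see [9]. In particular $\mathbf{NS}_{1/d}\le\frac12$. We also use Peres' theorem [10]: every linear threshold function has $\mathbf{NS}_{1/d}\le2/\sqrt d$.

## 4 Noise stability beyond typical weights

**Theorem 1** (Uniform stability). *Let $L\ge2$. There is $c>0$ such that the following holds for large $n$ and $(\log n)^{1/c}\le d\le n$. Let $\mathcal C$ be a codebook of at most $\exp(nd^c)$ updates, each with $\|\Delta\|_{\rm hid}^2\le c\lambda_L(d)$. Then*
$$\mathbb P\Big[\max_{\Delta\in\mathcal C}\mathbf{NS}_{1/d}(f_{W+\Delta})>d^{-c}\Big]\le\exp\big(-cn\lambda_L(d)\big).$$

From four layers on, both occurrences of $\lambda_L(d)$ have the right order.

**Theorem 2** (Sharpness). *Let $L\ge4$ and $\epsilon\in(0,\frac12)$. There is $C$, depending also on $\epsilon$, such that the following holds for $C\le d\le n/C$.*

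*(a) There is a deterministic codebook of at most $e^{Cn}$ updates, each of rank at most two in every layer and with $\|\Delta\|_F^2\le C\lambda_L(d)$, such that*
$$\mathbb P\Big[\max_{\Delta}\mathbf{NS}_{1/d}(f_{W+\Delta})\ge\tfrac12-\epsilon\Big]\ge1-\epsilon.$$

*(b) We have $\mathbb P[\mathbf{NS}_{1/d}(f_W)\ge\frac12-\epsilon]\ge\exp(-Cn\lambda_L(d))$.*

The proofs are in Appendices B and C. The source of the iterated logarithm is as follows. A silent neuron sends the value $-1$, so the silent neurons of one layer act as a bias on the next. A rank-one change of squared norm $K$ uses this bias to lower the activity of layer two to $e^{-cK}$. If a layer has activity $\rho$, the currents in the next layer fluctuate by about $\sqrt\rho$, and its activity can be lowered to $e^{-cK/\rho}$. When $K$ is of order $\log^{(L-3)}d$, layer $L-2$ is quiet enough for the last two layers to run a small, noise-sensitive circuit. Theorem 1 shows that no other mechanism is cheaper by more than a constant factor.

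Combining (3) with Theorem 1 for $\mathcal C=\{0\}$ and with Theorem 2(b) gives the strength of the simplicity bias.

**Corollary 3** (Iterated-logarithm law). *Let $L\ge4$ and $\epsilon\in(0,1)$. There are $c,C>0$, depending also on $\epsilon$, such that for large $n$ and $(\log n)^C\le d\le n/C$,*
$$\exp\big(-Cn\log^{(L-3)}d\big)\le\mathbb P\big[\mathbf W^{>d}(f_W)\ge\epsilon\big]\le\exp\big(-cn\log^{(L-3)}d\big).$$

**Corollary 4** (Trained networks). *Let $L,n,d,c$ be as in Theorem 1.*

*(a) Let $r,B\in\mathbb N$ satisfy $2LrB\le d^c$, and fix a $B$-bit number format. Consider the updates with $\|\Delta\|_{\rm hid}^2\le c\lambda_L(d)$ whose hidden matrices are products of $n\times r$ and $r\times n$ matrices in this format, and whose output matrix is any matrix in this format. With probability at least $1-e^{-cn\lambda_L(d)}$, all of them satisfy $\mathbf{NS}_{1/d}(f_{W+\Delta})\le d^{-c}$.*

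*(b) Take any $N\le cn\lambda_L(d)/2$ losses $\ell_j(W)\in[0,1]$. The Gibbs posterior, whose density relative to the prior is proportional to $e^{-\sum_j\ell_j}$, gives mass at most $e^{-cn\lambda_L(d)/2}$ to $\{\mathbf{NS}_{1/d}(f_W)>d^{-c}\}$.*

*Proof.* In (a) there are at most $2^{2LrBn}$ updates. In (b) the density is at most $e^N$. ∎

**Remarks.** Part (a) places no condition on the data or on the algorithm that selects the update. It covers arbitrary finite-precision training of the output layer. It also covers finite-precision hidden updates of bounded rank and bounded norm, which is the scale of feature learning in the maximal-update parametrization [8].

The results are asymptotic, and $\lambda_L$ grows very slowly for large $L$. We have not optimized the exponent in $d^{-c}$, and it does not improve the exponent that [1] gives for the mean.

## 5 Conclusion

For Gaussian sLIF classifiers with static inputs and at least four layers, one quantity, $\log^{(L-3)}d$, governs two things. It gives the exponential cost of spectral complexity per unit of width, and the squared norm that a low-rank, finite-precision update needs in order to create such complexity.

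**Future directions.** For $L=2,3$ we prove only the upper bound on the probability, and we expect the true probability to be much smaller. Degrees below a power of $\log n$, dynamic inputs, $\{0,1\}$-valued spikes and unrestricted full-rank updates remain open.

## A Tools

Throughout the appendices, $n$ is large. We use four known results.

**(T1) Convex concentration** [16]. If $\xi$ has independent entries bounded by $\sqrt T$, then for every matrix $A$,
$$\mathbb P\big[\,\big||A\xi|-(\mathbb E|A\xi|^2)^{1/2}\big|>u\big]\le Ce^{-cu^2/\|A\|^2}.$$

**(T2) Esseen's inequality** [15]. If the $X_i$ are independent, with independent copies $X_i'$, then for $u>0$,
$$\sup_b\mathbb P\Big[\Big|\sum_iX_i-b\Big|\le u\Big]\le C\Big(\sum_i\mathbb E\min\{1,(X_i-X_i')^2/u^2\}\Big)^{-1/2}.$$

**(T3) Grothendieck–Pietsch factorization** (see [13]). Let $X$ be a random vector on a finite probability space, with $\mathbb E|\langle w,X\rangle|\le a$ for all unit $w$. Then there is a random variable $g>0$ with $\mathbb Eg=1$ and $\mathbb E[\langle w,X\rangle^2/g]\le2a^2$ for all unit $w$. Consequently $\{g\le1/a\}$ has probability at least $1-a$, and $\mathbb E[1_{g\le1/a}\langle w,X\rangle^2]\le2a$.

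**(T4) Geometric Brascamp–Lieb inequality** (see [14]). If $G$ is standard Gaussian and $\sum_jc_j\Pi_{E_j}\preceq\mathrm{Id}$ with $c_j>0$, then for $f_j\ge0$,
$$\mathbb E\prod_jf_j(\Pi_{E_j}G)^{c_j}\le\prod_j\big(\mathbb Ef_j(\Pi_{E_j}G)\big)^{c_j}.$$
The usual statement has equality in the hypothesis. Adding rank-one projections with $f_j=1$ gives this form.

We apply (T4) as follows. Let $G$ be a standard Gaussian matrix and $\Omega$ a set of input pairs $\omega=(x,y)$. Suppose that $\mathbb E_{x,y}[1_\Omega\Pi_{E_\omega}]\preceq p^{-1}\mathrm{Id}$, and that $F_\omega$ is a function of $G\Pi_{E_\omega}$ with $\mathbb Ee^{F_\omega}\le2$. Taking $c_\omega=p\,\mathbb P_{x,y}[\omega]$ gives
$$\mathbb E\exp\big(p\,\mathbb E_{x,y}[1_\Omega F_\omega]\big)\le2^p. \tag{4}$$

**Geometry of a neuron.** Regard $\mathcal S$ as a map on $\mathbb R^{T'}$, where $T'=1$ in the first layer and $T'=T$ afterwards. Call its nonempty fibres *cells*. By (2), for $T'=T$ the cells are translated orthants in the coordinates $V_1,\dots,V_T$. For $T'=1$ they are half-open intervals. Hence:

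- Their boundaries lie in finitely many hyperplanes $\{V_t=b\}$ with $t\le T'$.
- A cell fills at least a fraction $c$ of every ball of radius at most one centred in its closure.
- The trains that occur affinely span $\mathbb R^T$. Indeed, as $\beta>0$, constant currents produce the silent train and a train with its first spike at any prescribed time.

Fix a real function $\psi$ of the train. Let $\Gamma$ be the set of points that lie in the closures of two cells with different values of $\psi$, and let $\Gamma_r$ be its closed $r$-neighbourhood. The function $\psi\circ\mathcal S$ is constant on every segment that avoids $\Gamma$.

**Lemma 5.** *Let $0<r\le\ell\le1$. Let $z$ be Gaussian with any mean and with covariance $\Sigma\succeq(\ell\log n)^2\mathrm{Id}$, and let $z'$ be an independent copy. With $q=\mathbb P[z\in\Gamma_\ell]$,*
$$\mathbb P[z\in\Gamma_r]\le C\frac r\ell q+n^{-3},\qquad \mathbb P[\psi(\mathcal S(z))\ne\psi(\mathcal S(z'))]\ge cq-n^{-3}.$$

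*Proof.* Take a maximal $\ell$-separated subset of $\Gamma$. The balls $B_j$ of radius $2\ell$ around its points cover $\Gamma_\ell$. The concentric open balls $B_j'$ of radius $\ell/2$ are disjoint and lie in $\Gamma_\ell$.

Keep only the $B_j$ that meet the ellipsoid $|\Sigma^{-1/2}(z-\mathbb Ez)|\le\log n$, whose complement has probability at most $n^{-3}$. On each kept ball, the density varies by a bounded factor. The set $\Gamma_r\cap B_j$ has volume at most $C(r/\ell)\operatorname{vol}(B_j')$, and summing over $j$ gives the first bound.

For any value $a$, the set $\{\psi\circ\mathcal S\ne a\}$ fills at least a fraction $c$ of each $B_j'$. Thus $\mathbb P[\psi(\mathcal S(z))\ne a]\ge c(q-n^{-3})$, which gives the second bound. ∎

## B Proof of Theorem 1

### B.1 One layer with clamped neurons

An update can completely rewrite a few neurons. We clamp these to fixed trains, and release them in Section B.5.

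A *representation* is a map $s:\{-1,1\}^n\to\{-1,1\}^{n\times T'}$. In Sections B.1–B.4 we fix:

- a representation $s$ and a number $1\le K\le\log n$;
- an $n\times n$ matrix $\Delta$ with $\|\Delta\|_F^2\le K$;
- a set $I$ of at most $10^5K$ neurons, containing every $i$ with $|\Delta_i|>0.01$;
- a train for each $i\in I$.

Let $W$ have independent $\mathcal N(0,1/n)$ entries, and put $Z(x)=(W+\Delta)s(x)$. The next representation $s'(x)$ has rows $\mathcal S(Z_i(x))$ for $i\notin I$, and the fixed trains for $i\in I$.

Call a row of $W$ *ordinary* if at least $0.8n$ of its entries have modulus at least $0.2/\sqrt n$. Define
$$\mathcal G=\big\{\|W\|^2\le K,\ \ \|W\|_F^2\le4n,\ \ W_i\text{ is ordinary for all }i\notin I\big\}.$$
A statement holds *up to probability $q$* if the event that $\mathcal G$ occurs and the statement fails has probability at most $q$.

### B.2 How quiet a layer can become

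For $\kappa,\sigma\in(0,1]$, call $s$ *$(\kappa,\sigma)$-spread* if every subspace $U$ with $\dim U\le\kappa n$ satisfies
$$\mathbb P_x\big[s(x)^\top\Pi_{U^\perp}s(x)\not\succeq\sigma^2n\,\mathrm{Id}\big]\le e^{-\kappa\sqrt n}.$$
By (T1), the input $s(x)=x$ is $(\frac12,\frac12)$-spread. We treat $\kappa$ as a constant.

**Lemma 6.** *There is $C_1\ge1$ with the following property. If $s$ is $(\kappa,\sigma)$-spread and $\sigma'=\exp(-C_1K/\sigma^2)\ge n^{-1/4}$, then $s'$ is $(\kappa/(25T),\sigma')$-spread up to probability $e^{-cn^{3/2}}$. If $s(x)=x$, the conclusion holds with a positive constant in place of $\sigma'$.*

*Proof.* Draw $k=\lfloor\kappa n/(5T)\rfloor$ independent inputs, and reveal the pairs $(x_j,Z(x_j))$ in order. At step $j$, let $U$ and $U'$ be the spans of the columns of the earlier values of $s$ and $s'$.

Given the past and $x_j$, the rows of $Z(x_j)$ are independent Gaussians. Their means are the rows of $\mu=(W\Pi_U+\Delta)s(x_j)$. Their common covariance is $s(x_j)^\top\Pi_{U^\perp}s(x_j)/n$, which lies between $\sigma^2\mathrm{Id}$ and $T\,\mathrm{Id}$ except with probability $e^{-\kappa\sqrt n}$.

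Suppose that $\|W\Pi_U\|^2\le K$ and $\|W\Pi_U\|_F^2\le4n$. These conditions are determined by the past and hold on $\mathcal G$. Then $\|\mu\|_F^2\le4TKn$, so half of the rows have $|\mu_i|^2\le8TK$. Such a row falls in each cell with probability at least $e^{-CK/\sigma^2}$. Since the trains affinely span $\mathbb R^T$, there is $q=e^{-CK/\sigma^2}$ such that
$$\operatorname{Var}\langle\alpha,s_i'(x_j)\rangle\ge64q\quad\text{for all unit }\alpha\in\mathbb R^T$$
holds for at least $n/2-|I|$ rows. If $s(x)=x$, then (T1) gives $|\mu|\le4\sqrt n$ except with probability $Ce^{-cn/K}$, so $q$ can be taken constant. In both cases we arrange that $\sigma'\le q/(3T)$.

As $\dim U'\le n/5$, the conditional mean of $|\Pi_{U'^\perp}s'(x_j)\alpha|^2$ is at least $64q(n/2-|I|-n/5)\ge16qn$. Apply (T1) on a $\sqrt{q/T}$-net of the unit sphere. Except with probability $e^{-\sqrt n}$, we obtain
$$|\Pi_{U'^\perp}s'(x_j)\alpha|\ge\sqrt{qn}\quad\text{for all unit }\alpha. \tag{5}$$
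Hence (5) holds for at least $k/2$ steps, up to probability $2^k(3e^{-\kappa\sqrt n})^{k/2}$.

Now suppose that $s'$ is not $(\kappa',\sigma')$-spread, where $\kappa'=\kappa/(25T)$, and let $U''$ be a witness. Given $W$, with probability at least $e^{-\kappa'k\sqrt n}$ every $j$ has a unit vector $\alpha_j$ such that $v_j=s'(x_j)\alpha_j/\sqrt n$ is within $\sigma'$ of $U''$.

On this event, (5) cannot hold for $k'\ge k/2$ steps. If it did, the Gram matrix of the corresponding $v_j$ would have determinant at least $q^{k'}$. Its trace is at most $k'T$. Since $\dim U''\le k'/2$, its smallest $\lceil k'/2\rceil$ eigenvalues sum to at most $k'\sigma'^2$. By the AM–GM inequality, its determinant is at most $(6T\sigma'^2)^{k'/2}<q^{k'}$, a contradiction.

So $s'$ is spread up to probability $e^{\kappa'k\sqrt n}2^k(3e^{-\kappa\sqrt n})^{k/2}\le e^{-cn^{3/2}}$. ∎

### B.3 One readout

Let $\Psi$ consist of the functions $\pi\mapsto\pi_t$, $\pi\mapsto\pi_t\pi_{t'}$ and $\pi\mapsto V_t(\pi)$ of a row $\pi$. We apply them row by row, so that $\psi(s(x))\in\mathbb R^n$. Call $w\in\mathbb R^n$ *flat* if at least $3n/4$ of its entries have modulus at least $0.1/\sqrt n$.

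A representation is *$(M,\delta,\gamma)$-regular* if there are vectors $\bar\psi\in\mathbb R^n$ and a set $\Omega$ of pairs, symmetric in $x,y$ and of probability at least $1-\delta$, such that:

- **(R1)** $\mathbb E_{x,y}[1_\Omega\langle w,\psi(s(x))-\bar\psi\rangle^2]\le M$ for all unit $w$ and all $\psi\in\Psi$.
- **(R2)** $\mathbb E_{x,y}[1_\Omega\langle w,\psi(s(x))-\psi(s(y))\rangle^2]\le\delta$ for all unit $w$ and all $\psi\in\Psi$.
- **(R3)** $\mathbb P_x[|\langle w,V_t(s(x))\rangle-b|\le u]\le Mu^\gamma$ for all flat $w$ with $|w|\le n$, all $b\in\mathbb R$, all $t\le T'$ and all $u\ge\delta$.

Regularity persists when $\delta$ is increased. In Sections B.3 and B.4 we assume that $s$ is $(\kappa,\sigma)$-spread and $(M,\delta,\gamma)$-regular, with $\gamma\le1$ and
$$\max\{\log n,1/\sigma\}\le M\le\delta^{-\epsilon_0},\qquad\delta\ge1/n. \tag{6}$$
Constants may now depend on $\kappa$ and $\gamma$, and $\epsilon_0>0$ is a sufficiently small such constant.

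**Proposition 7.** *Let $c_0=\gamma/(10^4T)$. Fix $w\in\mathbb R^n$, $b\in\mathbb R$ and $\psi\in\Psi$, and put $Y(x)=\langle w,\psi(s'(x))\rangle$. Up to probability $\exp(-n\delta^{-c_0})$, all pairs $(x,y)$ outside a set of probability at most $\delta^{c_0}$ satisfy:*

1. $\operatorname{sign}(Y(x)-b)=\operatorname{sign}(Y(y)-b)$;
2. $|Y(x)-Y(y)|\le\delta^{c_0}|w|$;
3. $|Y(x)-b|>\sqrt\delta$, *provided that $w$ is flat, $\psi=V_t$ and $e^{K/\sigma^2}\le M$.*

*Proof.* Absorb the clamped neurons into $b$. From now on $i$ ranges over the other neurons, and we write $\psi(Z_i)$ for $\psi(\mathcal S(Z_i))$. Set
$$\eta=\delta^{1/4},\quad r=\delta^{1/8},\quad m=\delta^{-1/10},\quad\tau=\delta^{1/(300T)},\quad\ell=\tau\sigma/\log n.$$
By (6), $2r\le\ell\le\sqrt\tau$ and $mr/\ell\le m^{-1/5}$.

**Step 1: conditioning on the biases.** Let $U_0$ be the span of the vectors $\bar\psi$ belonging to the coordinate functions $\pi\mapsto\pi_t$, and let $\Pi=\Pi_{U_0}$. Condition on $W\Pi$. We may assume that $\|W\Pi\|^2\le K$. Then $H=W\Pi+\Delta$ satisfies $\|H\|_F^2\le CK$, and
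$$Z(x)=\mu(x)+Gv(x),\qquad\mu(x)=Hs(x),\qquad v(x)=(\mathrm{Id}-\Pi)s(x)/\sqrt n,$$
where $G$ is standard Gaussian. The rows of $Z(x)$ have covariance $\Sigma(x)=v(x)^\top v(x)$.

Define the vector $\Phi(x)=\big(Hs(x),\,\Pi s(x),\,s(x)^\top s(x)/\sqrt n\big)$. Since $n\Sigma=s^\top s-(\Pi s)^\top\Pi s$,
$$\|\mu(x)-\mu(x')\|_F+\sqrt n\,\|\Sigma(x)-\Sigma(x')\|_F\le C|\Phi(x)-\Phi(x')|. \tag{7}$$
Each entry of $\Phi$ has the form $\langle w',\psi'(s(x))\rangle$ with $\psi'\in\Psi$, and the squared norms of these vectors $w'$ sum to at most $CK$.

Let $\Omega_1$ consist of the pairs in $\Omega$ for which
$$\Sigma(x),\Sigma(y)\succeq\sigma^2\mathrm{Id},\qquad\|v(x)-v(y)\|_F\le\eta,\qquad|\Phi(x)-\Phi(y)|\le\eta.$$
Spreadness, (R2) and Markov's inequality give $\mathbb P_{x,y}[\Omega_1^c]\le CK\sqrt\delta$. By (R1),
$$\mathbb E_{x,y}[1_{\Omega_1}v(x)v(x)^\top]\preceq(TM/n)\,\mathrm{Id}. \tag{8}$$
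Thus (4) holds on $\Omega_1$ with $p=n/M^6$ when $E_\omega$ is the column space of $v(x)$.

**Step 2: the scale of the readout.** Fix $x$ with $\Sigma(x)\succeq\sigma^2\mathrm{Id}$, and put $q_i=\mathbb P[Z_i(x)\in\Gamma_\ell]$. If $\sum_{w_i\ne0}q_i>m$, define $w_*>0$ by
$$\sum_ia_iq_i=m,\qquad a_i=\min\{1,w_i^2/w_*^2\}.$$
Otherwise put $w_*=0$ and $a_i=1_{w_i\ne0}$. Call $i$ *heavy* if $|w_i|>w_*$, and *light* otherwise. In both cases,
$$\bar N:=\sum_ia_iq_i\le m,\qquad\sum_{\rm light}w_i^2q_i\le mw_*^2\le|w|^2. \tag{9}$$
For a matrix $Z$, let $N(Z)=\sum_ia_i1_{Z_i\in\Gamma_\ell}$. The numbers $q_i,a_i,w_*$ depend on $x$ but not on $G$.

**Step 3: very rare events.** Write $G=\sqrt{1-\tau^2}\,G^0+\tau G^1$ with independent standard Gaussian matrices $G^0,G^1$. For each $\omega=(x,y)\in\Omega_1$, take a further independent $n\times T'$ standard Gaussian matrix $G_\omega$, and put
$$Z^*=\mu(x)+\sqrt{1-\eta^2}\,Gv(x)+\eta\,G_\omega\Sigma(x)^{1/2}.$$
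This matrix has the law of $Z(x)$. For $x'\in\{x,y\}$, consider the events:

- **(E1)** $\max_i|Z_i(x')-Z_i^*|>r$.
- **(E2)** $\big|\sum_{\rm light}w_i(\psi(Z_i(x'))-\psi(Z_i^*))\big|>m^{1/4}w_*$.
- **(E3)** $|N(Z(x))-\bar N|>m/2$.
- **(E4)** $\max_i|\tau G_i^1v(x)|>\sqrt\tau$.

We claim that each has probability at most $\exp(-\tau^{-1/2})$. In (E1), each difference is Gaussian with mean and standard deviations $O(\eta)$, so the probability is at most $Cne^{-c/\eta}$. Similarly, (E4) has probability at most $Cne^{-c/\tau}$. Bernstein's inequality bounds the probability of (E3) by $2e^{-cm}$.

The event (E2) is empty if $w_*=0$. Otherwise its summands are independent and bounded by $2Tw_*$. By Lemma 5, the bound for (E1), and (9), their second moments sum to at most $Cw_*^2(mr/\ell+n^{-2})\le w_*^2$.

To bound the mean of the sum, couple the laws of $Z_i(x)$ and $Z_i(x')$ through one standard Gaussian vector. Except with probability $n^{-3}$, they then differ by at most
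$$r_i=|\mu_i(x)-\mu_i(x')|+\sigma^{-1}\log n\,\|\Sigma(x)-\Sigma(x')\|.$$
By (7), $(\sum_ir_i^2)^{1/2}\le CM^2\eta\le\ell$. Lemma 5, Cauchy–Schwarz and (9) bound the modulus of the mean by
$$C\sum_{\rm light}|w_i|\big(q_ir_i/\ell+n^{-3}\big)\le Cw_*\big(\sqrt m\,M^2\eta/\ell+n^{-2}\big)\le w_*.$$
Bernstein's inequality now bounds the probability of (E2) by $2e^{-cm^{1/4}}$. This proves the claim.

Next we check that (4) applies to each of the events with $p=n/M^6$. For (E3) and (E4) this was done in Step 1. The events (E1) and (E2) are functions of $(G,G_\omega)A_\omega$, where
$$A_\omega=\begin{pmatrix}v(x')&e\\0&\Sigma(x)^{1/2}\end{pmatrix},\qquad e=\frac{\sqrt{1-\eta^2}}\eta\big(v(x)-v(x')\big).$$
As $\|e\|\le1$, the least singular value of $A_\omega$ is at least $\sigma^2/3$. The projection onto its column space is therefore at most $9\sigma^{-4}A_\omega A_\omega^\top$.

Regard $G$ and all the $G_\omega$ as blocks of one Gaussian matrix. We have (8), the bound $\mathbb E_{x,y}[1_{\Omega_1}ee^\top]\preceq(T/n)\mathrm{Id}$ from (R2), and $\mathbb P_{x,y}[\omega]\le2^{-n}$. Together these give $\mathbb E_{x,y}[1_{\Omega_1}A_\omega A_\omega^\top]\preceq(CM/n)\mathrm{Id}$, as required.

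Apply (4) to each event separately, with $F_\omega$ equal to $\tau^{-1/2}$ times its indicator. Except with probability $6\cdot2^p\exp(-p\tau^{-1/4})$, the pairs in $\Omega_1$ for which one of (E1)–(E4) occurs have total probability at most $6\tau^{1/4}$.

**Step 4: small margins.** Let $\mathcal A_x$ be the set of matrices $Z$ with $|N(Z)-\bar N|\le m/2$ for which at least one of the following holds:

- some heavy $i$ has $Z_i\in\Gamma_{2r}$;
- $w_*>0$ and $|\sum_iw_i\psi(Z_i)-b|\le2m^{1/4}w_*$.

If $\Sigma(x)\not\succeq\sigma^2\mathrm{Id}$, let $\mathcal A_x$ be empty.

Let $\mathbb P'$ be any law with independent rows, in which each row is either Gaussian with covariance $\succeq\tau^2\sigma^2\mathrm{Id}$ or a fixed point outside $\Gamma_\ell$. We claim that
$$\mathbb P'[\mathcal A_x]\le Cm^{-1/5}. \tag{10}$$
Put $q_i'=\mathbb P'[Z_i\in\Gamma_\ell]$ and $N'=\sum_ia_iq_i'$. Under $\mathbb P'$, the variable $N$ has mean $N'$ and variance at most $N'$. If $N'>3m$, or if $w_*>0$ and $N'<m/4$, then (10) follows from Chebyshev's inequality.

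In the remaining case, Lemma 5 bounds the probability of the first alternative by $Cmr/\ell+n^{-2}$. If $w_*>0$, then (T2) and the second part of Lemma 5 show that $\sum_iw_i\psi(Z_i)$ falls in any interval of length $2w_*$ with probability at most $Cm^{-1/2}$. The second alternative therefore has probability at most $Cm^{-1/4}$. This proves (10).

**Step 5: testing many more than $n$ inputs.** Revealing $Z$ at $n$ inputs could exhaust the randomness of $W$. We avoid this by revealing a current only when a coarse version of it is close to $\Gamma$. Let
$$W^0=H+\sqrt{(1-\tau^2)/n}\;G^0(\mathrm{Id}-\Pi),\qquad J(x)=\{i:W_i^0s(x)\in\Gamma_{2\sqrt\tau}\}.$$
Let $\tilde Z(x)$ have rows $Z_i(x)$ for $i\in J(x)$, and rows $W_i^0s(x)$ otherwise. Outside (E4), we have $Z(x)\in\mathcal A_x$ if and only if $\tilde Z(x)\in\mathcal A_x$. We bound the measure of $\mathcal X=\{x:\tilde Z(x)\in\mathcal A_x\}$.

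Except with probability $ne^{-cn/\tau^2}$, all rows satisfy $\tau|G_i^1|\le0.01\sqrt n$, and then $|W_i^0-W_i|\le0.02$. On $\mathcal G$, this makes each $W_i^0$ flat and of norm at most $n$. Condition on a value of $G^0$ for which the rows $W_i^0$ have these two properties. By (R3),
$$\mathbb P_x[i\in J(x)]\le CM\tau^{\gamma/2}\le\zeta:=\tau^{\gamma/4}.$$

Draw $k=\lfloor\kappa n/(4T\sqrt\zeta)\rfloor$ independent inputs. Call them *balanced* if each $i$ belongs to at most $\kappa n/(2T)$ of the sets $J(x_j)$. Reveal the pairs $(x_j,\tilde Z(x_j))$ in order. At step $j$, let $U^i$ be spanned by $U_0$ and the columns of those earlier $s(x_{j'})$ for which $i\in J(x_{j'})$. As long as the past is balanced, $\dim U^i\le\kappa n$.

Given the past and $x_j$, the rows of $\tilde Z(x_j)$ are independent. A row $i\in J(x_j)$ is Gaussian with covariance $\tau^2s(x_j)^\top\Pi_{(U^i)^\perp}s(x_j)/n$. By spreadness, (10) applies except with probability $ne^{-\kappa\sqrt n}$ over $x_j$. Hence
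$$\mathbb P[\text{the inputs are balanced and all lie in }\mathcal X]\le(Cm^{-1/5})^k.$$

Conversely, fix $G^1$ such that $\mathbb P_x[\mathcal X]>\sqrt\zeta$. All $k$ inputs lie in $\mathcal X$ with probability at least $\zeta^{k/2}$. Given this, they are independent and $\mathbb P[i\in J(x_j)]\le\sqrt\zeta$. By the Chernoff bound, they are then balanced with probability at least $\frac12$. Comparing the two estimates gives
$$\mathbb P\big[\mathbb P_x[\mathcal X]>\sqrt\zeta\,\big]\le2\big(Cm^{-1/5}/\sqrt\zeta\big)^k\le e^{-k}.$$

**Step 6: conclusion.** The failure probabilities above sum to at most $\exp(-n\delta^{-c_0})$. The discarded pairs have probability at most $CK\sqrt\delta+6\tau^{1/4}+\sqrt\zeta\le\delta^{c_0}$.

Take a remaining pair. None of (E1)–(E4) occurs and $Z(x)\notin\mathcal A_x$, so neither alternative of Step 4 holds. Every row moves by at most $2r$ between $x$ and $y$, so no heavy neuron changes its value of $\psi$. Therefore $|Y(x)-Y(y)|\le2m^{1/4}w_*$. If $w_*>0$, then also $|Y(x)-b|>2m^{1/4}w_*$. This proves statement 1, and statement 2 follows from (9).

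For statement 3, half of the rows have $|\mu_i(x)|^2\le CK$. Considering a ball around a fixed point of $\Gamma$, we see that these rows satisfy $q_i\ge e^{-CK/\sigma^2}\ell^T\ge\delta^{1/200}$. At least $n/5$ of them are unclamped and have $|w_i|\ge0.1/\sqrt n$. Since $\delta^{1/200}n/5>m$, the definition of $w_*$ gives $w_*^2\ge\delta^{1/200}/(500m)\ge\delta$. ∎

### B.4 Regularity propagates

**Lemma 8.** *Assume (6) and $e^{K/\sigma^2}\le M$. Up to probability $e^{-nM^2}$, the representation $s'$ is $(M^C,\delta^{c_0/4},c_0)$-regular.*

*Proof.* We keep the notation of Step 1.

**(R1).** Let $\phi(x)=\mathbb E_G\,\psi(s'(x))$. For a unit vector $w$, Hoeffding's inequality gives $\mathbb E\exp(c\langle w,\psi(s'(x))-\phi(x)\rangle^2)\le2$. Apply (4) on a $\frac12$-net of the unit sphere with at most $5^n$ points. Except with probability $e^{-2nM^2}$,
$$\mathbb E_{x,y}\big[1_{\Omega_1}\langle w,\psi(s'(x))-\phi(x)\rangle^2\big]\le M^C\quad\text{for all unit }w\text{ and all }\psi\in\Psi.$$

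The total variation distance between two Gaussian laws with covariances $\succeq\sigma^2\mathrm{Id}$ is at most $C\sigma^{-2}$ times the distance between their parameters. By (7), $|\phi(x)-\phi(x')|\le CM^2|\Phi(x)-\Phi(x')|$ for inputs that occur in $\Omega_1$.

By (R1) for $s$, some vector $\bar\Phi$ satisfies $\mathbb E_{x,y}[1_{\Omega_1}|\Phi(x)-\bar\Phi|^2]\le CKM$. Let $x_0$ minimize $|\Phi(x_0)-\bar\Phi|$ among the inputs that occur in $\Omega_1$. Then $|\Phi(x)-\Phi(x_0)|\le2|\Phi(x)-\bar\Phi|$ for these inputs. Thus (R1) holds for $s'$ on $\Omega_1$, with centre $\phi(x_0)$ and bound $M^C$.

**(R2).** Apply statement 2 of Proposition 7 on the same net. On the exceptional pairs, use Cauchy–Schwarz and the bound (R1) just proved. For all unit $w$, we get
$$\mathbb E_{x,y}\big[1_{\Omega_1}|\langle w,\psi(s'(x))-\psi(s'(y))\rangle|\big]\le2\delta^{c_0}+M^C\delta^{c_0/2}\le\delta^{c_0/3}.$$
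Apply (T3) for each $\psi$, and remove from $\Omega_1$ the discarded pairs and their reverses. The remaining set has probability at least $1-\delta^{c_0/4}$. It satisfies (R2) with bound $\delta^{c_0/4}$, and still satisfies (R1).

**(R3).** Apply statement 3 of Proposition 7 with $\delta$ replaced by each $\tilde\delta=2^j\delta\le M^{-1/\epsilon_0}$, $j\ge0$. Do this for every $t$, and for all flat $w$ and all $b$ with entries in $n^{-3}\mathbb Z\cap[-2Tn^2,2Tn^2]$. There are at most $n^{Cn}$ applications, each valid up to probability $e^{-nM^3}$.

Let $w$ be flat with $|w|\le n$. Rounding its entries away from zero preserves flatness and changes $Y$ by $O(n^{-2})$. Values $|b|>2Tn^2$ are out of the range of $Y$ by more than one. For $\delta\le u\le M^{-1/\epsilon_0}$, choose $\tilde\delta\in(u/2,u]$. Since $u+O(n^{-2})\le\tilde\delta^{1/2}$, we obtain $\mathbb P_x[|Y(x)-b|\le u]\le u^{c_0}$. For larger $u$, the bound $M^{1/\epsilon_0}u^{c_0}$ is at least one.

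The failure probabilities sum to at most $e^{-nM^2}$. ∎

### B.5 The whole network

Condition on $W^{(L)}$ and on the codebook. For a small constant $\varepsilon>0$, put $K=\varepsilon^2\lambda_L(d)$ and $M_0=d^\varepsilon$. We will take $c\le\varepsilon^2$ in Theorem 1, so that $\log n\le M_0$.

**The exceptional event.** A row fails to be ordinary with probability at most $e^{-cn}$, independently of the other rows. Also $\mathbb P[\|W^{(l)}\|^2>K]\le e^{-n(\sqrt K-2)^2/2}$. So, except with probability $e^{-cnK}$, each hidden matrix satisfies $\|W^{(l)}\|^2\le K$ and $\|W^{(l)}\|_F^2\le4n$, and has at most $K$ rows that are not ordinary.

Each $\Delta^{(l)}$ with $l<L$ has at most $10^4K$ rows of norm greater than $0.01$. Outside the exceptional event, every $\Delta\in\mathcal C$ therefore admits sets $I_1,\dots,I_{L-1}$, as in Section B.1, for which $\mathcal G$ holds in all hidden layers.

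**Clamped networks.** Fix $\Delta$, sets $I_l$ as in Section B.1, and trains for the neurons in these sets. There are at most $e^{2nM_0}$ choices. Consider the resulting clamped network.

Lemma 6 shows that its layers $0,\dots,L-2$ are spread. The parameters $\sigma_0$ and $\sigma_1$ are constants, and $\sigma_l^{-1}=\exp(C_1K/\sigma_{l-1}^2)$ for $l\ge2$. We claim that
$$\sigma_l^{-1}\le\big(\log^{(L-2-l)}d\big)^\varepsilon\le M_0\qquad(2\le l\le L-2). \tag{11}$$
For $l=2$, this holds when $\varepsilon$ is small. For $l\ge3$, put $u=\log^{(L-1-l)}d$. Then $K\le\log u$, so $C_1K/\sigma_{l-1}^2\le C_1u^{2\varepsilon}\log u\le\varepsilon u$, which gives (11). It follows that the proviso of Lemma 6 holds, and that $e^{K/\sigma_l^2}\le M_0$ for $l\le L-3$.

The input is $(M_0,4/d,\frac12)$-regular. Indeed, (R1) and (R2) are immediate, and (R3) follows from (T2). By Lemma 8, each layer $l\le L-2$ is $(d^{C_l'\varepsilon},d^{-c_l'},\gamma_l)$-regular, where $C_l',c_l',\gamma_l>0$ do not depend on $\varepsilon$. We choose $\varepsilon$ small enough that (6) holds in each of these finitely many layers.

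Now consider a test (2) of a clamped neuron or an output neuron, evaluated on the current that it receives in the clamped network.

- In layer one, the test is a linear threshold function of $x$, and Peres' theorem applies.
- In layer $l\ge2$, it has the form $\operatorname{sign}(\langle w,V_t(s^{(l-1)}(x))\rangle-b)$, with $w$ independent of the lower layers. Statement 1 of Proposition 7 applies with $s=s^{(l-2)}$.

So every such test has noise sensitivity at most $d^{-c_*}$, where $c_*>0$ does not depend on $\varepsilon$. The probability that all the events $\mathcal G$ hold and this conclusion fails is at most $CKe^{-nM_0^2}$. This allows a union bound over the $e^{2nM_0}$ choices.

**Releasing the clamps.** Given $W$ and $\Delta$, choose the sets $I_l$ so that $\mathcal G$ holds in all hidden layers. For a pair $(x,y)$, clamp these neurons to their true trains at $x$. The clamped and true networks then coincide at $x$.

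Suppose that all the tests just considered agree at $x$ and $y$. By induction over the layers, the clamped and true networks also coincide at $y$, and the outputs at $x$ and $y$ agree. Summing over the at most $2^{CK}$ assignments of trains and the at most $CK$ tests gives
$$\mathbf{NS}_{1/d}(f_{W+\Delta})\le CK\,2^{CK}d^{-c_*}\le d^{-c_*/2}$$
for small $\varepsilon$, because $K\le\varepsilon^2\log d$. The total failure probability is at most $e^{-cnK}$. ∎

## C Proof of Theorem 2

In this appendix, limits are taken as $\min\{d,n/d\}\to\infty$. "With high probability" (w.h.p.) refers jointly to the weights and to $(x,y)$. Put
$$h_t=\sum_{0\le k<t}\beta^k,\qquad g=\frac{\theta(1-h_{T-1}/h_T)}{4T}>0.$$
A neuron *splits* if it is silent for one of $x,y$ and spikes only at time $T$ for the other. An input channel of a neuron is *neutral* if it is constant in time and equal at $x$ and $y$.

**Lemma 9.** *Suppose that a neuron with independent $\mathcal N(0,1/n)$ weights has at least $n/5$ neutral channels, and $k\ge1$ channels on which $V_T$ differs by at least $2$ between $x$ and $y$. Then it splits with probability at least $c\sqrt{k/n}$, and it is silent at both inputs with probability at least $c$.*

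*Proof.* The values of $V_t$ on the two currents are $h_tb+\zeta_t$ and $h_tb+\zeta_t'$. Here $b$ comes from the neutral channels and has variance in $[\frac15,1]$. It is independent of the centred Gaussian vector $(\zeta,\zeta')$, whose entries have variance at most $T^2$. Moreover $\operatorname{Var}(\zeta_T-\zeta_T')\ge4k/n$.

With probability at least $c$, all entries of $(\zeta,\zeta')$ have modulus at most $g$. For small $c'$, requiring also $|\zeta_T-\zeta_T'|\ge c'\sqrt{k/n}$ removes at most half of this probability. On the resulting event, the neuron splits if $h_Tb$ lies strictly between $\theta-\zeta_T$ and $\theta-\zeta_T'$. It is silent at both inputs if $b\le0$. ∎

**The update.** Let $m=\lceil d^{0.3}\rceil$, and leave layer one unchanged. In each layer $2\le l\le L-3$, leave $\lceil nd^{-0.1}\rceil$ neurons unchanged. In layer $L-2$, leave a set $F$ of $m$ neurons unchanged. Call all these neurons *free*. Reserve $mT$ *ladder* neurons in layer $L-1$. All other neurons in layers $2,\dots,L-1$ are *muted*, as follows.

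Write a row as $W_i=W_i^\perp-b_i\mathbf 1/n$, where $b_i=-\langle W_i,\mathbf 1\rangle\sim\mathcal N(0,1)$. To mute the neuron, add $(\lceil b_i\rceil+A)\mathbf 1/n$ to its row, where $A=C_2\sqrt{\lambda_L(d)}$ and $C_2$ is large. This replaces $b_i$ by some $b_i'\le-A$.

**The activity falls rapidly.** Let $\chi_t\in\{0,1\}^n$ mark the spikes of the preceding layer at time $t$. A muted neuron receives the current
$$b_i'\big(1-2|\chi_t|^2/n\big)+2\langle W_i^\perp,\chi_t\rangle.$$
It can spike only if some current is positive. Suppose that at most a fraction $\rho\le\frac12-c$ of the preceding layer ever spikes. Then the muted neuron spikes with probability at most $Te^{-cA^2/\rho}$.

A neuron in layer one spikes only if its current is at least $\theta/T$, so this layer has $\rho\le\frac12-c$ w.h.p. By induction and Markov's inequality, w.h.p. the muted neurons that spike in layer $l$ number at most
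$$n\big(\log^{(L-2-l)}d\big)^{-20}\qquad(2\le l\le L-2).$$
In the induction step, adding the free neurons leaves $\rho\le1/\log^{(L-2-l)}d$ for $2\le l\le L-3$.

Applying the same estimate once more, at most $nd^{-20}$ muted neurons spike in layer $L-1$. Since $d\le n$, w.h.p. layers $L-2$ and $L-1$ both have activity $O(d^{-0.7})$, at $x$ and at $y$.

**The perturbation survives.** W.h.p., $x$ and $y$ differ in between $n/(2d)$ and $n/2$ bits. Each neuron in layer one is then silent at both inputs with probability at least $\frac14$. So every layer has at least $n/5$ neutral channels w.h.p.

By Lemma 9 and Chernoff bounds, w.h.p. at least $cnd^{-1/2}$ neurons split in layer one. The same holds in each layer up to $L-3$, because $d^{-0.1}d^{-1/4}\gg d^{-1/2}$. Given these layers, the neurons in $F$ split independently, each with probability at least $cd^{-1/4}$.

With $\chi_t$ marking the spikes of layer $L-2$, let
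$$X=\sum_{i\in F}\sum_{t\le T}\beta^{T-t}\chi_{t,i}\in[0,mT].$$
Each $i\in F$ contributes $\pm1$ to $X(x)-X(y)$ with probability at least $cd^{-1/4}$, and contributes $0$ with probability at least $c$. Since $md^{-1/4}\to\infty$, (T2) gives
$$|X(x)-X(y)|>4\quad\text{w.h.p.} \tag{12}$$

**The last two layers amplify it.** To the row of ladder neuron $j\in\{1,\dots,mT\}$, add $\frac g{2m}\mathbf 1_F+a_j\mathbf 1/n$. Choose $a_j\in d^{-1}\mathbb Z$ so that its current under a silent preceding layer is within $1/d$ of $(\theta-gj/m)/h_T$. W.h.p., all $|a_j|\le\log d$.

At time $t$, the spikes of layer $L-2$ raise this current by
$$\frac gm\sum_{i\in F}\chi_{t,i}+2\langle W_j+a_j\mathbf 1/n,\chi_t\rangle.$$
As the activity is $O(d^{-0.7})$, w.h.p. the last term is $O(d^{-1/3})=o(1/m)$ for all $j$ and $t$. By the choice of $g$, no ladder neuron spikes before time $T$. At time $T$, neuron $j$ has potential $\theta+\frac gm(X-j+o(1))$. So exactly the first $R$ ladder neurons spike, for some $R$ with $|R-X|\le2$. By (12), $R(x)\ne R(y)$ w.h.p.

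Draw independent uniform signs $\xi_0,\dots,\xi_{mT}$. Add $\frac g{2m}(\xi_j-\xi_{j-1})$ to the weight from ladder neuron $j$ to the first output neuron. As before, add a multiple of $\mathbf 1/n$ to this row so that its current under silence is within $1/d$ of $(\theta+g\xi_0/m)/h_T$. By the same estimate, w.h.p. this neuron is silent before time $T$, and then has potential $\theta+\frac gm(\xi_R+o(1))$. Treat the second output neuron in the same way, with $-\xi$ in place of $\xi$.

W.h.p., the classifier now outputs $\xi_{R(x)}$ at $x$ and $\xi_{R(y)}$ at $y$. Hence $\mathbb E\,\mathbf{NS}_{1/d}(f_{W+\Delta})\to\frac12$. Since $\mathbf{NS}_{1/d}\le\frac12$, the convergence also holds in probability.

**Proof of (a).** The update has rank at most two in each layer. W.h.p., each integer vector $(\lceil b_i\rceil)_i$ has squared norm at most $9n$, and the $mT+2$ coefficients $a_j$ of the ladder and output neurons have modulus at most $\log d$. There are at most $e^{Cn}$ choices of these data and of $\xi$. Each choice gives $\|\Delta\|_F^2\le C(A^2+1)\le C\lambda_L(d)$. These updates form the required codebook $\mathcal C$.

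**Proof of (b).** Let $\mathcal B=\{W:\mathbf{NS}_{1/d}(f_W)\ge\frac12-\epsilon\}$. By (a), some fixed $\Delta\in\mathcal C$ satisfies $\mathbb P[W+\Delta\in\mathcal B]\ge\frac12e^{-Cn}$. The density of $W+\Delta$ relative to $W$ has second moment $e^{n\|\Delta\|_F^2}$. By Cauchy–Schwarz,
$$\mathbb P[W\in\mathcal B]\ge\mathbb P[W+\Delta\in\mathcal B]^2\,e^{-n\|\Delta\|_F^2}\ge e^{-Cn\lambda_L(d)}.\qquad∎$$
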